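\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\title{\textbf{Null-curves of metrics of signature $(p,q)$, $p,q\geq 2$, as flat dynamical systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We prove that the null-curves of an arbitrary smooth metric of signature $(p,q)$ with $p,q\geq 2$ form, locally and away from inflection points, a $2$-flat dynamical system. The order two cannot be lowered unless $p=q$ is even, and in that case it drops to one for $\mathbb{R}^{p,p}$. For a Lorentzian metric in dimension $n+1\geq 4$ any flat control has order at least $n+1$, and for four-dimensional Minkowski space the least order is exactly four.
\end{abstract}

\textbf{0.} An underdetermined system of ordinary differential equations $f_a(x,x')=0$ is said to be \textit{$k$-flat} if there are two smooth, mutually inverse substitutions
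\begin{equation}\label{XY}
x=X(y,y',\ldots,y^{(k)})\,,\qquad y=Y(x,x',\ldots,x^{(l)})
\end{equation}
that identify its solutions $x(\tau)$ with arbitrary vector functions $y(\tau)=(y_1,\ldots,y_d)$. The components of $Y$ are the \textit{flat outputs}, and $k$ is the \textit{order of flat control}. This is a local notion. Flatness near a point of a solution $x_0(\tau)$ means that substitutions (\ref{XY}) have the stated properties as long as $x$, $y$ and finitely many of their derivatives stay close to the values taken at this point by $x_0$ and its image. We do not require $y^{(k)}$ to actually occur in $X$, so a $k$-flat system is also $(k+1)$-flat.

The search for such representations is the classical problem of Monge, studied by Hilbert \cite{H} among others. The term ``flat'' comes from control theory \cite{FLMR}. In the language of gauge theory \cite{LSh}, \cite{LLS}, the shifts of $y$ are finite gauge transformations, and $k$ counts the derivatives of the gauge parameters that enter them.

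\vspace{3mm}\textbf{1.} Let $M$ be a smooth pseudo-Riemannian manifold of dimension $N=p+q$, whose metric $(\cdot\,,\cdot)$ has $p$ negative and $q$ positive squares, $p\leq q$. We denote by $\nabla$ the Levi-Civita connection and the gradient. The null-curves of $M$ are the solutions of
\begin{equation}\label{null}
(x',x')=0\,,\qquad x'\neq 0\,.
\end{equation}
A point of a curve is an \textit{inflection point} if $\nabla_\tau x'$ is proportional to $x'$ there. Let $\kappa(M)$ be the least $k$ such that Eq. (\ref{null}) is $k$-flat near some point of some null-curve, with $\kappa(M)=\infty$ if there is no such $k$.

Latyshev, Lyakhovich and Sharapov \cite{LLS} proved that the null-curves of $\mathbb{R}^{2,n}$ form a $2$-flat system, and that the order can be lowered to one for $n=2$ but not for $n>2$. For $n>2$ their formulas contain radicals, and the extension of these formulas to $\mathbb{R}^{p,q}$ with $p>2$ covers only a part of the light cone. They asked whether rational formulas exist, and which curved metrics admit a flat control of a given order. They also stated without proof that $\kappa(\mathbb{R}^{1,n})\geq n$.

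We show that for order two the curvature plays no role at all.

\vspace{2mm}\noindent
\textsc{Theorem.} (a) \textit{If $p\geq 2$, then for any metric Eq. (\ref{null}) is $2$-flat near every non-inflection point of every null-curve, with flat outputs depending only on $x$ and $x'$.}

(b) \textit{If $p\geq 2$, then $\kappa(M)=2$, except possibly when $p=q$ is even. For even $p\geq 2$ one has $\kappa(\mathbb{R}^{p,p})=1$. In each space $\mathbb{R}^{p,q}$ with $p\geq 2$ the least order is attained by rational functions $X$ and $Y$.}

(c) \textit{If $M$ has signature $(1,n)$ with $n\geq 3$, then $\kappa(M)\geq n+1$. For every hypersurface $M\subset\mathbb{R}^{2,3}$ of signature $(1,3)$ one has $\kappa(M)=4$. In particular, $\kappa(\mathbb{R}^{1,3})=4$.}

\vspace{2mm}

Thus, in dimension at least four, an indefinite metric admits a flat control of order two if and only if it is not Lorentzian, and the same is true for order three. The flat controls are constructed in Secs. 2--4, and the lower bounds are proved in Secs. 5 and 6.

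\vspace{3mm}\textbf{2.} We start with part (a).\footnote{In signature $(2,2)$, flatness at generic points can also be deduced from known results. Null-curves lift to the five-dimensional bundle of self-dual null-planes (see \cite{AN}) as trajectories of a driftless system with three inputs, and any controllable driftless system with three inputs and five states is flat \cite{MR}.} As in Monge's classical treatment of the three-dimensional case, we use a one-parameter family of solutions of the eikonal equation. It will attach to each point of a null-curve a light ray that is orthogonal, but not tangent, to the curve. The position of the point on the ray is then recovered from Eq. (\ref{null}) without integration. This generalizes the shift of a Weierstrass curve along a null-vector used in \cite{LLS}.

Let $x_0(\tau)$ be a null-curve for which $v=x_0'(0)$ and $b=\nabla_\tau x_0'(0)$ are linearly independent. Since $(v,b)=0$, the vector $b$ defines a nonzero element of $v^\perp/\mathbb{R}v$. This space has the indefinite signature $(p-1,q-1)$, so it is spanned by its null-vectors. Hence there is a vector $w_0$ such that
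\begin{equation}\label{w0}
(w_0,w_0)=0\,,\qquad (w_0,v)=0\,,\qquad (w_0,b)\neq 0\,.
\end{equation}
By the last condition $w_0$ is not proportional to $v$. We can therefore choose a hypersurface $H$ that contains a short arc of $x_0$ and is transversal to $w_0$. Take functions $\varphi$ and $\psi$ on $H$ with
$$
\varphi(x_0(\tau))=-\tau^2/2\,,\qquad \psi(x_0(\tau))=\tau\,,\qquad d\varphi=(w_0,\cdot\,)\ \mbox{ on }\ T_{x_0(0)}H\,.
$$
The two conditions on $\varphi$ are compatible because $(w_0,v)=0$. Consider the Cauchy problem
$$
(\nabla S,\nabla S)=0\,,\qquad S|_H=\varphi+\lambda\psi\,,
$$
with $\nabla S=w_0$ at $x=x_0(0)$, $\lambda=0$. It is non-characteristic, since $w_0$ is transversal to $H$. The method of characteristics gives a local solution $S(x,\lambda)$, smooth in $x$ and $\lambda$. Put
$$
w=\nabla S\,,\qquad P=\frac{\partial S}{\partial\lambda}\,.
$$
The eikonal equation and its derivatives with respect to $\lambda$ and $x$ say that $S$ and $P$ are first integrals of the vector field $w$ and that $\nabla_ww=0$.

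Now impose the condition
\begin{equation}\label{orth}
(w(x,\lambda),x')=0\,.
\end{equation}
On the curve $x_0(\tau)$ its left-hand side equals $\lambda-\tau$. By the implicit function theorem, Eq. (\ref{orth}) has a locally unique smooth solution $\lambda=\lambda(x,x')$, and $\lambda=\tau$ along $x_0$. So the null-curves close to $x_0$ correspond bijectively to the solutions $(x(\tau),\lambda(\tau))$ of Eqs. (\ref{null}), (\ref{orth}) close to $(x_0(\tau),\tau)$.

At the base point we have $d_xS\neq 0$, $d_xS(v)=0$ and $d_xP(v)=1$, so the integrals $S$ and $P$ are independent. Straightening the field $w$, we obtain local coordinates $(c,s)$ on $M\times\mathbb{R}$ such that
$$
c=(\lambda,S,P,z_1,\ldots,z_{N-3})\,,\qquad w=\frac{\partial}{\partial s}\,.
$$
Let $x=\chi(c,s)$ be the projection to $M$. Along any curve in $M\times\mathbb{R}$,
$$
x'=J+s'w\,,\qquad J=\sum_i c_i'\frac{\partial\chi}{\partial c_i}\,,\qquad (w,x')=(w,J)=S'-P\lambda'\,.
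$$
Therefore Eqs. (\ref{null}), (\ref{orth}) are equivalent to
\begin{equation}\label{red}
S'=P\lambda'\,,\qquad Q(c,c',s):=(J,J)=0\,.
\end{equation}
The derivative $s'$ has dropped out. Since $\nabla$ is torsion-free and $\nabla_ww=0$, we have $\nabla_sJ=\sum_i c_i'\nabla_{c_i}w=\nabla_\tau w$. Using $(\nabla_\tau w,w)=0$ and the derivative of Eq. (\ref{orth}), we find that on solutions
$$
\frac{\partial Q}{\partial s}=2(\nabla_\tau w,J)=2(\nabla_\tau w,x')=-2(w,\nabla_\tau x')\,.
$$
At the base point this is nonzero by (\ref{w0}), and $\lambda'=1$. Consequently, system (\ref{red}) is locally equivalent to
\begin{equation}\label{sol}
P=S'/\lambda'\,,\qquad s=s(c,c')\,.
\end{equation}
These equations leave the $N-1$ functions
$$
y=(\lambda,S,z_1,\ldots,z_{N-3})
$$
arbitrary. They express $c$ through $y,y'$, and then $s$ and $x=\chi(c,s)$ through $y,y',y''$. Conversely, $y$ is a function of $x$ and $\lambda(x,x')$. All the steps were equivalences, so the two substitutions are mutually inverse. This proves (a). If the metric and the curve $x_0$ are analytic, all the data can be chosen analytic.

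\vspace{3mm}\textbf{3.} In pseudo-Euclidean spaces there are rational formulas. For $p\geq2$ choose linear coordinates $x=(u,v,z)$, with $u,v\in\mathbb{R}^2$ and $z\in\mathbb{R}^{N-4}$, in which Eq. (\ref{null}) reads
$$
u'\cdot v'+\Delta(z')=0\,.
$$
Here the dot is the Euclidean product and $\Delta$ is a quadratic form of signature $(p-2,q-2)$. As flat outputs take $u$, $z$ and $f=u'\cdot v$. On a null-curve,
\begin{equation}\label{lin}
u'\cdot v=f\,,\qquad u''\cdot v=f'+\Delta(z')\,.
\end{equation}
If $u_1'u_2''\neq u_2'u_1''$, these linear equations determine $v$ as a rational function of order two. Conversely, let $u,z,f$ be arbitrary, subject to this inequality, and define $v$ by (\ref{lin}). Differentiating the first equation and subtracting the second one, we recover Eq. (\ref{null}).

Now let $p=q$ be even. Write $x=(u,v)$ with $u,v\in\mathbb{R}^p$, so that the equation becomes $u'\cdot v'=0$. Let $e_1,\ldots,e_p$ be the standard basis and let $\Omega$ be an invertible skew-symmetric matrix with $\Omega e_1=e_2$. Consider the $(p-1)$-dimensional space of skew-symmetric matrices
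$$
\mathcal{A}=\mathrm{span}\,\big(\Omega,\ e_3e_1^T-e_1e_3^T,\ \ldots,\ e_pe_1^T-e_1e_p^T\big)\,.
$$
The linear map $A\mapsto Au'$ from $\mathcal{A}$ to the Euclidean orthogonal complement of $u'$ is bijective for $u'=e_1$, and hence for generic $u'$. So a generic null-curve determines, uniquely and rationally, $A\in\mathcal{A}$ and $f\in\mathbb{R}^p$ such that
\begin{equation}\label{Af}
v'=Au'\,,\qquad f=v-Au\,.
\end{equation}
It follows that $f'=-A'u$. A generic element of $\mathcal{A}$ is invertible, because $\Omega$ is. Where $\det A'\neq 0$ we get
\begin{equation}\label{one}
u=-(A')^{-1}f'\,,\qquad v=f+Au\,.
\end{equation}
Conversely, for arbitrary $A(\tau)\in\mathcal{A}$ and $f(\tau)$ with $\det A'\neq0$, the functions (\ref{one}) satisfy (\ref{Af}). In particular $u'\cdot v'=u'\cdot Au'=0$. The vector $u'$ takes all values as $f''$ varies, so it is generic for generic $f$. Thus (\ref{one}) is a rational flat control of order one with the outputs $(A,f)$. For $p=2$ it is the known twistor parametrization \cite{B}, \cite{HSh}, \cite{LLS}.

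\vspace{3mm}\textbf{4.} Next we transfer the flat control of $\mathbb{R}^{2,2}$ to the Lorentzian hypersurfaces of $\mathbb{R}^{2,3}$. Call a null-curve of $\mathbb{R}^{2,3}$ \textit{admissible} if $(x'',x'')>0$. For such a curve the orthogonal complement of $x''$ in $(x')^\perp/\mathbb{R}x'$ has signature $(1,1)$. Hence exactly two totally null planes contain $x'$ and are orthogonal to $x''$. Choose one of them, $\Pi$, depending smoothly on $x'$ and $x''$. Then $\Pi^\perp=\Pi\oplus\mathbb{R}x''$.

For sections $e,\tilde e$ of $\Pi(\tau)$, the expression $(e',\tilde e)$ defines a skew-symmetric bilinear form on the plane $\Pi$. It vanishes for $e=x'$, so it is zero. Therefore $e\mapsto e' \bmod \Pi$ is a linear map from $\Pi$ onto the line $\Pi^\perp/\Pi$. Its kernel is a line $\mathbb{R}w$, which depends only on $x',x'',x'''$ and does not contain $x'$.

For any function $s(\tau)$, the curve
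$$
\tilde x=x+sw
$$
has its velocity $\tilde x'=x'+s'w+sw'$ in $\Pi$. Near a point where $s=0$ we have $\tilde x'\notin\mathbb{R}w$, and this persists under small perturbations. Then $\tilde x''$ belongs to $\Pi^\perp$ but not to $\Pi$. So $\tilde x$ is an admissible null-curve and $\Pi$ is one of its two planes. With this choice of plane, $x$ and $\tilde x$ determine the same family of straight lines $x(\tau)+\mathbb{R}w(\tau)$.

Let $M\subset\mathbb{R}^{2,3}$ be a hypersurface of signature $(1,3)$. It contains an admissible curve $x_0$ through any given point: it is enough to give a null-curve of $M$ a sufficiently large space-like covariant acceleration. The vector $w$ is transversal to $M$, since a Lorentzian space contains no totally null plane. Draw through $x_0(0)$ a hyperplane $H\cong\mathbb{R}^{2,2}$ that is also transversal to $w(0)$. Given a null-curve of $M$ close to $x_0$, intersect its lines with $H$ to get a null-curve $\tilde x$ of $H$. Given a nearby null-curve of $H$, intersect its lines with $M$. Since the lines are preserved, these operations are mutually inverse, and each involves at most three derivatives. After a small perturbation of $x_0$, the curve $\tilde x_0$ lies in the dense domain of formulas (\ref{Af}), (\ref{one}). Composing the substitutions, we obtain $\kappa(M)\leq 3+1=4$.

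\vspace{3mm}\textbf{5.} We turn to the lower bounds. If Eq. (\ref{null}) is $k$-flat, the pairs $(x,x')$ produced by $X$ fill an open subset of the bundle of nonzero null-vectors. By Sard's theorem, on some open set
\begin{equation}\label{sub}
(y,\ldots,y^{(k+1)})\mapsto (x,x')\ \mbox{ is a submersion into this bundle.}
\end{equation}
In particular, $X$ is a submersion. Nothing else about flatness will be used. We work on this open set and shrink it when necessary, so that all ranks are constant. Let $I$ be the span of the vectors $\partial X/\partial y_\alpha^{(k)}$. The velocity $x'$ is affine in $y^{(k+1)}$, with these vectors as coefficients. As in \cite{LLS}, it follows that
\begin{equation}\label{I}
\mbox{the subspace }\ I+\mathbb{R}x'\ \mbox{ is totally null.}
\end{equation}

Suppose that $k=1$, and let $r=\dim I\leq p$. The case $k=0$ is included as $r=0$. By the constant rank theorem,
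$$
X=\chi(y,t)\,,\qquad t=t(y,y')\in\mathbb{R}^r\,,
$$
where $T=\partial t/\partial y'$ has rank $r$ and the vectors $\chi_i=\partial\chi/\partial t_i$ form a basis of $I$. Put $\chi_y=\partial\chi/\partial y$ and $a=\chi_yy'$. Then $x'-a\in I$, and (\ref{I}) gives
\begin{equation}\label{three}
(\chi_i,\chi_j)=0\,,\qquad (a,\chi_i)=0\,,\qquad (a,a)=0\,.
\end{equation}
The first relation holds identically in $(y,t)$, and the other two hold for $t=t(y,y')$.

Differentiate (\ref{three}) with respect to $y'$ in a direction $\eta\in\ker T$. This shows that $\chi_y\eta$ is orthogonal to $I+\mathbb{R}a$. So the whole subspace $L=I+\chi_y(\ker T)$ is orthogonal to $I+\mathbb{R}a$. On the other hand, $T_xM=I+\mathrm{im}\,\chi_y$, whence $\mathrm{codim}\,L\leq r$. It follows that $\dim(I+\mathbb{R}a)\leq r$, that is, $a\in I$. Differentiating this inclusion in the same direction, we get $\chi_y\eta\in I$. Thus $L=I$ and $N\leq 2r\leq 2p$, which forces $p=q=r$.

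It remains to see that $r$ is even. Consider the matrix
\begin{equation}\label{K}
K_{ij}=\frac{\partial}{\partial t_j}(\chi_yy',\chi_i)=\sum_\alpha y'_\alpha(\nabla_{y_\alpha}\chi_j,\chi_i)+(a,\nabla_{t_j}\chi_i)\,,
\end{equation}
where the derivative is taken at fixed $y,y'$ and evaluated at $t=t(y,y')$. The quantity $(\chi_l,\nabla_{t_j}\chi_i)$ is symmetric in $i,j$ and, by (\ref{three}), skew-symmetric in $i,l$, so it vanishes. As $a\in I$, the last term in (\ref{K}) is zero. The remaining sum is skew-symmetric, again by (\ref{three}). Finally, differentiating $(a,\chi_i)=0$ with respect to $y'$ in an arbitrary direction $\eta$ gives
\begin{equation}\label{KT}
(\chi_y\eta,\chi_i)+(KT\eta)_i=0\,.
\end{equation}
The first term runs over all of $\mathbb{R}^r$, because $T_xM=I+\mathrm{im}\,\chi_y$ and $I$ is totally null. Hence the skew-symmetric matrix $K$ is invertible, and $r$ is even. Together with Secs. 2 and 3, this proves (b).

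\vspace{3mm}\textbf{6.} Let the signature be $(1,n)$ with $n\geq3$. Lowering $k$ if necessary, we may assume that $v=\partial X/\partial y_1^{(k)}\neq0$. By (\ref{I}), $I=\mathbb{R}v=\mathbb{R}x'$. So for a suitable function $\mu(y,\ldots,y^{(k)})$ the vector field
$$
E=\sum_{i<k}\sum_\alpha y_\alpha^{(i+1)}\frac{\partial}{\partial y_\alpha^{(i)}}-\mu\frac{\partial}{\partial y_1^{(k)}}
$$
satisfies $EX=0$. On functions that do not contain $y^{(k)}$ it acts as the total derivative.

We first obtain $k\geq n$ by taking commutators with $E$, a device used in \cite{LLS} for $k=1$. Let $F_j$ be the span of the vectors $\partial X/\partial y_\alpha^{(i)}$ with $i\geq j$, so that $F_0=T_xM$, $F_k=I$ and $F_{k+1}=0$. Let $\sigma_j\subset\mathbb{R}^d$ consist of the vectors $\eta$ with $(\partial X/\partial y^{(j)})\eta\in F_{j+1}$. Its codimension is $r_j=\dim F_j/F_{j+1}$. If $j\geq1$ and $\eta\in\sigma_j$ at some point, there is a local vector field $Z$ such that $ZX=0$, $Zy^{(i)}=0$ for $i<j$, and $Zy^{(j)}=\eta$ at that point. Then
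$$
[Z,E]X=0\,,\qquad [Z,E]y^{(i)}=Zy^{(i+1)}\quad\mbox{for } i<j\,,
$$
which shows that $\eta\in\sigma_{j-1}$. Consequently,
$$
r_0\leq r_1\leq\cdots\leq r_k=1\,,\qquad n+1=r_0+\cdots+r_k\leq k+1\,.
$$

Assume now that $k=n$. Then every $r_j$ equals one and $\dim F_1=n$. The pairs $(X,y)$ therefore fill a hypersurface $V(x,y)=0$ in $M\times\mathbb{R}^d$, with $dV\neq0$. Moreover $\partial V/\partial y\neq0$, since $X$ is a submersion. Let $V_j(x,y,\ldots,y^{(j)})$ be the $j$-th total derivative of $V$ taken at constant $x$, and let $U_j$ be its gradient with respect to $x$. Applying $E$ repeatedly to the identity $V(X,y)=0$, we find
\begin{equation}\label{Vj}
V_j(X,y,\ldots,y^{(j)})=0\,,\qquad j=0,\ldots,n\,.
\end{equation}
Differentiation of these identities gives
$$
\Big(U_j,\frac{\partial X}{\partial y_\alpha^{(i)}}\Big)=-\delta_{ij}\frac{\partial V}{\partial y_\alpha}\,,\qquad i\geq j\,.
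$$
Hence $U_0,\ldots,U_n$ is a basis of $T_xM$, and $U_0,\ldots,U_{n-1}$ span $v^\perp$.

Fix the point $x$, and let $z$ be local coordinates on the hypersurface $C=\{y:V(x,y)=0\}$. By (\ref{Vj}), the fibre $X^{-1}(x)$ is contained in the manifold of $n$-jets of curves lying in $C$. Both have codimension $n+1$, so $z,z',\ldots,z^{(n)}$ are independent coordinates on the fibre. On it, $U=U_0$ is a function of $z$ alone with values in the fixed space $T_xM$, and $U_j=U^{(j)}$ is its $j$-th total derivative. Put
$$
e_\alpha=\frac{\partial U}{\partial z_\alpha}\,,\qquad G_j=\mathrm{span}(U,U',\ldots,U^{(j)})\,.
$$

The vector $v$ is null, so it lies in $v^\perp=G_{n-1}$. At a given point write $v=\sum_{j\leq m}c_jU^{(j)}$ with $c_m\neq0$ and $m\leq n-1$. Apply $\partial=\partial/\partial z_\alpha^{(m)}$ to the identities $(v,v)=0$ and $(v,U^{(j)})=0$, $j\leq m$. This yields
$$
0=(\partial v,v)=-\sum_{j\leq m}c_j(v,\partial U^{(j)})=-c_m(v,e_\alpha)\,.
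$$
Thus all the $e_\alpha$ lie in $G_{n-1}$.

Let $\rho\leq n-1$ be the least number such that all the $e_\alpha$ lie in $G_\rho$ identically, and suppose that $\rho\geq2$. On some open set one of them, $e=e_\alpha$, does not belong to $G_{\rho-1}$. Apply $\partial/\partial z_\alpha^{(\rho-1)}$ to the identity
$$
e\wedge U\wedge U'\wedge\cdots\wedge U^{(\rho)}=0\,.
$$
This derivative annihilates $e,U,\ldots,U^{(\rho-2)}$, sends $U^{(\rho-1)}$ to $e$, and sends $U^{(\rho)}$ to $\rho e'$. We obtain $e\wedge U\wedge\cdots\wedge U^{(\rho-1)}\wedge e'=0$, that is, $e'\in G_\rho$. But $e\equiv\gamma U^{(\rho)}$ modulo $G_{\rho-1}$ with $\gamma\neq0$, and so $e'\equiv\gamma U^{(\rho+1)}$ modulo $G_\rho$. As $\rho+1\leq n$, this contradicts the independence of $U,\ldots,U^{(n)}$.

Therefore $\rho\leq1$. This means that the map $z\mapsto\mathbb{R}U(z)$ into the projective space of $T_xM$ has rank one, so its image is locally a single curve. The space $v^\perp=G_{n-1}$ is an osculating hyperplane of this curve. Hence the direction of $x'$ at the point $x$ depends on at most one parameter. According to (\ref{sub}), it must depend on $n-1\geq2$ parameters. This contradiction shows that $k\geq n+1$. Together with Sec. 4 it proves (c), and the proof of the theorem is complete.

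\vspace{2mm}
\textsc{Remark 1.} The flatness of Minkowski space $\mathbb{R}^{1,n}$ for $n>3$ is listed as open in \cite{LLS}. It follows from the classical envelope method of Serret and Darboux \cite{S}, \cite{D}, which we recall in order to count derivatives. A generic null-curve has $x'$ proportional to $v=(1+|\xi|^2,\,1-|\xi|^2,\,2\xi)$, where $\xi\in\mathbb{R}^{n-1}$ is a rational function of $x'$. Consider the covector $U=\det(v,v',\ldots,v^{(n-1)},\,\cdot\,)$. The Wronskian $W=U(v^{(n)})$ is generically nonzero, as the curve $\xi=(\tau,\ldots,\tau^{n-1})$ shows. The value $U^{(i)}(v^{(j)})$ is zero for $i+j<n$ and $(-1)^iW$ for $i+j=n$, so the covectors $U,\ldots,U^{(n)}$ form a basis. The function $f=U(x)$ satisfies
$$
U^{(j)}(x)=f^{(j)}\,,\qquad j=0,\ldots,n\,.
$$
Conversely, for arbitrary $\xi$ and $f$ with $W\neq0$ these equations define $x$. Differentiating them gives $U^{(j)}(x')=0$ for $j<n$, so $x'$ is proportional to $v$. Thus $(\xi,f)$ are rational flat outputs, and
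$$
n+1\leq\kappa(\mathbb{R}^{1,n})\leq 2n-1\,,\qquad n\geq3\,.
$$
We have not determined the exact value for $n\geq4$. Nor do we know whether $\kappa(M)$ is finite for every Lorentzian metric in dimension at least four.

\textsc{Remark 2.} The proof in Sec. 6 allows any number of arbitrary real functions and does not use the inverse substitution. In particular, the order three quoted in \cite{LLS} for the twistor formulas of \cite{HSh} cannot apply to all the unconstrained functions on which a general null-curve of $\mathbb{R}^{1,3}$ depends. The obstruction is specific to real metrics: the construction of Sec. 2 applies to holomorphic null-curves of any holomorphic metric in dimension $N\geq4$.

\textsc{Remark 3.} When $p=q$ is even, the least order can depend on the curvature. In signature $(2,2)$, one has $\kappa(M)=1$ if and only if the self-dual or the anti-self-dual Weyl tensor vanishes on some open set. To see this, recall Penrose's theorem \cite{P} (see \cite{AN} for this signature). The totally null planes form two families. Each is a five-dimensional bundle over $M$, and carries the rank two distribution obtained by lifting each plane horizontally. The obstruction to its integrability is the corresponding half of the Weyl tensor, viewed as a quartic form on the fibre.

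If $k=1$, the surfaces $y=\mathrm{const}$ of Sec. 5 are totally null and totally geodesic, so they lift to integral surfaces. Their tangent planes contain $x'$, and a nonzero null-vector lies in exactly one plane of each family. By (\ref{sub}) these planes fill an open set, so the quartic vanishes over an open subset of $M$.

Conversely, let the distribution be integrable, with leaves $y=\mathrm{const}$ in coordinates $(y,t)\in\mathbb{R}^3\times\mathbb{R}^2$, and let $x=\chi(y,t)$ be the projection. The null-curves correspond to the solutions of $(\chi_yy',\chi_i)=0$, $i=1,2$, with $x'\neq0$. These equations also hold on a regular curve along which $x$ is fixed and the plane rotates. There the matrix (\ref{K}) equals $(\nabla_\tau\chi_j,\chi_i)$, which is skew-symmetric and nonzero, hence invertible. So nearby the equations can be solved as $t=t(y,y')$. By (\ref{KT}), $\partial t/\partial y'$ has rank two, so $x'\neq0$ for generic $y''$, and we obtain a flat control of order one. For even $p=q\geq4$, a description of the $1$-flat metrics is left open.

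\begin{thebibliography}{99}

\bibitem{H} Hilbert D. \"Uber den Begriff der Klasse von Differentialgleichungen. Math. Ann. \textbf{73}, 95--108 (1912).

\bibitem{FLMR} Fliess M., L\'evine J., Martin Ph., Rouchon P. Flatness and defect of non-linear systems: introductory theory and examples. Int. J. Control \textbf{61}, 1327--1361 (1995).

\bibitem{LSh} Lyakhovich S. L., Sharapov A. A. Normal forms and gauge symmetries of local dynamics. J. Math. Phys. \textbf{50}, 083510 (2009).

\bibitem{LLS} Latyshev A. M., Lyakhovich S. L., Sharapov A. A. Null-curves in $\mathbb{R}^{2,n}$ as flat dynamical systems. arXiv:1510.08608.

\bibitem{AN} An D., Nurowski P. Twistor space for rolling bodies. arXiv:1210.3536.

\bibitem{MR} Martin Ph., Rouchon P. Any (controllable) driftless system with 3 inputs and 5 states is flat. Systems Control Lett. \textbf{25}, 167--173 (1995).

\bibitem{B} Budinich P. Null vectors, spinors, and strings. Commun. Math. Phys. \textbf{107}, 455--465 (1986).

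\bibitem{HSh} Hughston L. P., Shaw W. T. Real classical strings. Proc. R. Soc. Lond. A \textbf{414}, 415--422 (1987).

\bibitem{S} Serret J.-A. Sur l'int\'egration de l'\'equation $dx^2+dy^2+dz^2=ds^2$. J. Math. Pures Appl. \textbf{13} (1848).

\bibitem{D} Darboux G. Sur l'int\'egration de l'\'equation $dx^2+dy^2=ds^2$ et de quelques \'equations analogues. J. Math. Pures Appl. (2) \textbf{18}, 236--240 (1873).

\bibitem{P} Penrose R. Nonlinear gravitons and curved twistor theory. Gen. Relativ. Gravit. \textbf{7}, 31--52 (1976).

\end{thebibliography}

\end{document}
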